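# Every Compressed Gaussian Mechanism Is Again a Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning must limit both communication and privacy leakage. A common recipe adds Gaussian noise to each gradient and then compresses it, with no privacy credited to the compressor. Jin and Dai (2025) argued that taking signs multiplies the squared privacy parameter by $2/\pi$, which is also the factor lost in signal-to-noise ratio. We prove that this balance is a general law. After one padding coordinate and a public random rotation, the output of an *arbitrary* compressor is statistically equivalent, up to an explicit error, to a Gaussian mechanism with a public and possibly random precision. The same precision yields a nonasymptotic Rényi privacy guarantee. For compressors with convex cells, its mean is asymptotically one minus the distortion. For any $b$-bit compressor in dimension $d$, it is asymptotically at most $1-2^{-2b/d}$, and this is sharp. Finally, an exactly unbiased decoder lets signs, top-$k$ sparsification, vector quantization and matrix orthogonalization all match the privacy and convergence guarantees of uncompressed Gaussian noise, including the leading constants.

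## 1. Introduction

Large models are often trained by workers that send stochastic gradients to a server. These gradients are expensive to transmit, and they reveal the data on which they were computed. Compression addresses the first problem, and Gaussian noise addresses the second.

Under the usual accounting, combining the two means paying twice. The compressor adds estimation error, while the post-processing property of differential privacy (DP) says only that privacy does not get worse. Jin and Dai (2025) challenged this accounting for Noisy SIGNSGD. They derived an asymptotic factor $2/\pi$ in the squared Gaussian privacy parameter, and observed experimentally that the recalibrated algorithm is about as accurate as uncompressed DP-SGD.

Their argument is a central limit theorem for independent bits, so it does not reach compressors that couple coordinates. It also treats only a flat pair of inputs, and its conclusion fails for sparse pairs (Remark 1). The underlying question remains: how much privacy does discarding information buy, and does it pay for the lost accuracy? We answer this for general compressors, against a server that knows all public randomness. Our contributions are as follows.

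- We show that every compressor, applied to a padded and rotated noisy gradient, is approximately a Gaussian mechanism. Each of the two can be simulated from the other (Theorem 1). No regularity of the compressor is assumed.
- We bound the Rényi privacy loss for every order and every pair of inputs, with no additive error (Theorem 2). This gives the sharp amplification factor guaranteed by a bit budget alone (Theorem 3).
- For compressors with convex cells, we identify the amplification factor and give an unbiased decoder whose variance grows by its reciprocal (Corollary 1 and Theorem 4).

## 2. Related Work

**Privacy Amplification by Compression:** The closest work is Jin and Dai (2025). Hu et al. (2024) compute the Fisher information loss of the noisy sign, and Kang et al. (2024) study Rényi privacy of a scalar quantized Gaussian. Chen et al. (2023) obtain central amplification from a random selection of coordinates hidden from the adversary. Each of these analyzes particular coordinatewise operations.

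**Compression of Private Mechanisms:** Feldman and Talwar (2021) and Liu et al. (2024) design encoders that simulate a prescribed mechanism. Kalinin and Pagh (2026) round a Gaussian output and inherit its guarantee. Here the compressor is arbitrary, and we identify the mechanism that it implements.

**Gaussian Approximation:** Dong, Su and Zhang (2021) show, under thin-shell and regularity conditions, that additive log-concave noise has a nearly Gaussian tradeoff function in most directions. Kipnis and Reeves (2021) compare random spherical codes with Gaussian noise in Wasserstein distance. Barnes and Özgür (2021) bound the trace of the Fisher information after processing by mutual information. These results do not give amplified worst-case privacy.

**Techniques:** We use Föllmer's drift in the form given by Lehec (2013). Regularizing an arbitrary posterior by a Gaussian observation of random strength is an idea from stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Lemma 2 adapts the passage from score bounds to shift Harnack inequalities (Wang, 2014; Altschuler and Chewi, 2024). Obtaining unbiasedness from rotational symmetry appears in Vargaftik et al. (2021).

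## 3. Problem Setup and Preliminaries

### 3.1. Problem Setup

There are $M$ workers minimizing $F=\frac1M\sum_i f_i$ on $\mathbb R^n$. Each worker privatizes a vector $x$ with $\|x\|\le r$, namely its gradient divided by a noise scale. We put $d=n+1\ge3$. The letter $C$ denotes absolute constants, $G$ and $N$ denote standard Gaussian vectors, and $\chi_j$ is the law of the norm of a standard Gaussian in $\mathbb R^j$.

### 3.2. Differential Privacy

We consider local privacy. For the laws $P,P'$ of the server's view under two inputs, the Rényi loss of order $\alpha>1$ is

$$R_\alpha(P\|P')=\frac1{\alpha-1}\log\int p^\alpha (p')^{1-\alpha}.$$

Uniform bounds on it add under adaptive composition (Mironov, 2017). The Gaussian mechanism $x+N/\sqrt q$ has *precision* $q$ and loss $\alpha q\|x-x'\|^2/2$. Its tradeoff function is the $\mu$-GDP curve with $\mu=\sqrt q\,\|x-x'\|$ (Dong, Roth and Su, 2022).

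### 3.3. Compressors

**Definition 1 (Compressor).** A compressor is a Markov kernel $K$ from $\mathbb R^d$ to a standard Borel space. It uses $b$ bits, $1\le b\le\infty$, if its output consists of a message with at most $2^b$ values and possibly some data-independent coins. Set

$$k=\min(b,d),\qquad \kappa^2=1-2^{-2b/d}.$$

For $Z\sim\mathcal N(0,I_d)$ and $Y\sim K(Z)$, define the centroid, distortion and retained energy by

$$m(Y)=\mathbb E[Z\mid Y],\qquad D=\tfrac1d\,\mathbb E\|Z-m(Y)\|^2,\qquad J=\mathbb E\|m(Y)\|^2=(1-D)d.$$

**Definition 2 (Convex compressor).** $K$ is convex if, almost surely, the law of $Z$ given $Y$ has a log-concave density relative to the measure $e^{-\|z\|^2/2}dz$ on some affine subspace.

Every deterministic quantizer with countably many convex cells is convex.

## 4. Differential Privacy of Generic Compressors

### 4.1. Equivalence with the Gaussian Mechanism

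Fix $0<\tau\le1/4$ with $2r^2\le\tau d$.

**Algorithm 1 (Noisy compression).**

*Input:* $x\in\mathbb R^n$ with $\|x\|\le r$.

*Public randomness:* independent $t\sim\mathrm{Unif}[\tau,2\tau]$, $\chi\sim\chi_d$, and a Haar matrix $U\in O(d)$.

1. With $a=\min(1,\chi/\sqrt d)$, pad $x$ to $\tilde x=\big(ax,\sqrt{t\chi^2-a^2\|x\|^2}\big)$.
2. With private noise $G$, form $Z=U(\tilde x+\sqrt{1-t}\,G)$.
3. Send $Y\sim K(Z)$.

Let $P_x$ be the law of the view $(t,\chi,U,Y)$. On the sphere $\|x\|=r$, the algorithm is a post-processing of $x+\sqrt{1-2\tau}\,N$. For small $\tau$, the usual accounting therefore assigns it precision about $1$.

Put $\theta=U\tilde x$. For every $x$, conditionally on $t$, we have $\theta\sim\mathcal N(0,tI_d)$ and $Z\sim\mathcal N(0,I_d)$. Define the **precision of the compressor** by

$$q=\frac{\|v\|^2}{n},\qquad v=\frac{\mathbb E[Z-\theta\mid t,\theta,Y]}{1-t}. \tag{1}$$

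Its law does not depend on $x$. Let $\mathcal G_x$ be the law of $(q,\sqrt q\,x+N)$, with $N$ independent of $q$. This is the Gaussian mechanism whose precision is drawn at random and published.

**Theorem 1.** *For every compressor there are Markov kernels $\mathsf{Dec}$ and $\mathsf{Sim}$, not depending on $x$, such that whenever $\|x\|=r$,*

$$\max\big\{\mathrm{TV}(\mathsf{Dec}\,P_x,\mathcal G_x),\ \mathrm{TV}(P_x,\mathsf{Sim}\,\mathcal G_x)\big\}\le\varepsilon:=C\left(\frac{r^2}{d}\sqrt{\frac k\tau}+\frac r{\sqrt d}\right).$$

*Sketch of Proof.* Under a Gaussian prior on $x$, the padding, signal and noise are consecutive increments of a Brownian motion. Conditioning on $Y$ gives this motion a martingale drift of energy $O(k)$. Such a drift is nearly constant on a short random interval, so the posterior of $x$ is nearly a shifted Gaussian. Rotational symmetry then removes the prior. See Appendix A.3. □

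One more coordinate brings any vector in the ball to norm $r$, without changing the diameter $2r$.

Write $\mu^2=r^2k/d$, which is the order of the squared privacy parameter in Theorem 3. Then

$$\varepsilon=C\big(\mu^2/\sqrt{\tau k}+\mu/\sqrt k\big).$$

For bounded $\mu$ and $\tau=k^{-1/2}$, the error is $O(k^{-1/4})$, uniformly over compressors and dimensions. Thus the server can recover the output of $\mathcal G_x$, and it learns essentially nothing else.

**Remark 1 (The rotation cannot be omitted).** Consider $\mathrm{sign}(x+G)$ with $x=-x'=re_1$. Testing the first bit gives both error rates equal to $\Phi(-r)$ in every dimension, as without compression. The limit in Theorem 2 of Jin and Dai (2025) would require equal error rates to be at least $\Phi(-r\sqrt{2/\pi})$. That limit holds for their flat pair, but not for all pairs.

**Remark 2 (The role of padding).** Without padding, $K(z)=zz^\top$ distinguishes orthogonal inputs but cannot distinguish $x$ from $-x$. No Gaussian mechanism behaves this way.

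For convex compressors the rotation suffices. Theorem 1 then holds for $Y\sim K\big(U(x,0)+\sqrt{1-r^2/d}\,G\big)$, with precision $\|m(Y)\|^2/n$ and with $\tau$ replaced by $1$ in $\varepsilon$. In particular, a rotation restores the factor $2/\pi$ for signs.

### 4.2. A Nonasymptotic Guarantee

An additive error in total variation is inconvenient for small failure probabilities and long compositions. The next bound has no such error. Put

$$\Delta^2=\frac{\|x-x'\|^2}{1-r^2/(\tau d)}.$$

**Theorem 2.** *For every compressor, all $\|x\|,\|x'\|\le r$ and all $\alpha>1$,*

$$R_\alpha(P_x\|P_{x'})\le\frac1\alpha\log\mathbb E\exp\left(\frac{\alpha^2\Delta^2q}{2}\right).$$

*Sketch of Proof.* As $x$ moves to $x'$, the padded vector moves on a sphere. Its rotated velocity is a uniformly random tangent vector, so the score is conditionally sub-Gaussian with variance proxy $\Delta^2q$. Lemma 2 integrates this bound along the path. See Appendix A.4. □

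For constant $q$, the right side is the Gaussian value $\alpha q\Delta^2/2$.

### 4.3. The Amplification Factor

**Theorem 3.** *For every $b$-bit compressor and all $\|x\|,\|x'\|\le r$, if $\alpha>1$ and $\alpha^2\Delta^2<(1-2\tau)n$, then*

$$R_\alpha(P_x\|P_{x'})\le\frac{\alpha\Delta^2}{2}\cdot\frac{(1-2^{-2b/d})\,d+1}{(1-2\tau)n-\alpha^2\Delta^2}.$$

*The bound is asymptotically attained. Fix $r$, $\alpha$ and $\|x-x'\|$, with $\|x\|=\|x'\|=r$. Let $d\to\infty$, $\tau=d^{-1/2}$ and $b/d\to\rho\in(0,\infty)$. Then there are $b$-bit compressors with*

$$R_\alpha(P_x\|P_{x'})\longrightarrow(1-2^{-2\rho})\,\frac{\alpha\|x-x'\|^2}{2}.$$

Thus any compressor using one bit per coordinate has asymptotic factor at most $3/4$. When $1\ll b\ll d$, the factor is at most about $2b\ln2/d$, however the compressor chooses what to keep.

For convex compressors, the distortion determines the factor.

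**Corollary 1.** *If $K$ is convex, then*

$$\frac Jn\le\mathbb Eq\le\frac{J}{(1-2\tau)n},\qquad \mathbb E\Big(\sqrt q-\frac{\|m(Y)\|}{\sqrt n}\Big)^2\le\frac{4\tau J}{n}. \tag{2}$$

*Consider a sequence of convex compressors with $J\to\infty$, $k=O(J)$, $\tau\to0$ and $r^2=o(\tau d)$. Suppose that either*

1. *$\alpha^2r^2(1-D)\to0$; or*
2. *$\alpha^2r^2(1-D)=O(1)$ and $\|m(Y)\|^2/J\to1$ in probability.*

*Then, uniformly over $\|x\|,\|x'\|\le r$,*

$$R_\alpha(P_x\|P_{x'})\le(1+o(1))\,(1-D)\,\frac{\alpha\|x-x'\|^2}{2}.$$

*In case 2, moreover, $q/(1-D)\to1$ in probability.*

## 5. Convergence of Compressed Noisy SGD

We next give an explicit decoder. Write $U=(U_1,U_2)$, where $U_2$ is the last column, and set

$$\hat x=\frac{\chi^2}{ad}\cdot\frac{U_1^\top m(Y)}{1-D}.$$

**Theorem 4.** *For every compressor with $J\ge1$ and every $\|x\|\le r$,*

$$\mathbb E\hat x=x,\qquad \mathbb E\|\hat x-x\|^2\le\mathcal V:=\Big(1+\frac C{\sqrt J}\Big)\frac d{1-D}.$$

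**Assumption 1.** $F$ is $L$-smooth and bounded below by $F^*$. Worker $i$ has unbiased stochastic gradients $g_i$ of $f_i$ with $\|g_i\|\le\Gamma$.

In each round, every worker runs Algorithm 1 on $g_i/\sigma$, with $r=\Gamma/\sigma$ and fresh independent randomness. The server updates $w\leftarrow w-\frac{\eta\sigma}{M}\sum_i\hat x_i$.

**Corollary 2.** *Suppose Assumption 1 holds and $J\ge1$. Put $A=\Gamma^2+\sigma^2\mathcal V/M$ and $\eta=\sqrt{2(F(w_0)-F^*)/(LAT)}$. Then*

$$\frac1T\sum_{j<T}\mathbb E\|\nabla F(w_j)\|^2\le\sqrt{\frac{2LA\,(F(w_0)-F^*)}{T}}.$$

**Remark 3.** Take $\sigma^2=(1-D)\sigma_0^2$. Under the conditions of Corollary 1, both the Rényi guarantee and $A$ are within a factor $1+o(1)$ of their values for uncompressed Gaussian noise of variance $\sigma_0^2$. There is no bias term, even with heterogeneous data. For a nonconvex compressor, $\mathbb Eq$ can be much larger than $1-D$, and the decoder of Theorem 1 is needed to use the extra precision.

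## 6. Examples

Each compressor below is convex, has $k=O(J)$, and satisfies $\|m(Y)\|^2/J\to1$ in probability.

| Compressor | Asymptotic factor $1-D$ |
|---|---|
| Signs | $2/\pi$ |
| Largest $pd$ coordinates in magnitude, $p$ fixed | $\mathbb E[N_1^2\mathbf 1_{\lvert N_1\rvert>z}]$, where $\mathbb P(\lvert N_1\rvert>z)=p$ |
| Positions and signs of the largest $j$ coordinates, $1\ll j\ll d$ | $(2j/d)\ln(d/j)$ |
| Nearest word of an optimal codebook of rate $\rho$ | $1-2^{-2\rho}$ |
| Orthogonal polar factor of a square matrix | $(8/(3\pi))^2$ |

In rows 1, 3 and 4 the cells are polyhedra. In row 2 the posterior is a Gaussian restricted to a box in an affine subspace, and $m$ is the sparsified vector. The norm of $m$ is constant by symmetry in rows 1, 3 and 5. It concentrates by the law of large numbers in row 2, and by Appendix A.5 together with (2) in row 4. Row 3 uses the fact that the largest $j$ Gaussian magnitudes have mean asymptotic to $\sqrt{2\ln(d/j)}$.

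For row 5, write the $j\times j$ matrix as $Z=YS$, with $Y$ orthogonal and $S$ positive semidefinite. Then $S$ is independent of $Y$. In terms of its eigenvalues $s_i$, its density is proportional to $e^{-\|S\|_F^2/2}\prod_{i<l}(s_i+s_l)$. The product is the determinant of $S\otimes I+I\otimes S$ on antisymmetric tensors, so it is log-concave. Finally, $m(Y)=Y\,\mathbb E[\operatorname{tr}S]/j$, and the quarter-circle law gives $\mathbb E\operatorname{tr}S\sim\frac8{3\pi}j^{3/2}$.

## 7. Conclusion

After padding and a public rotation, compressing a Gaussian mechanism changes only its precision, up to the error in Theorem 1. For the standard compressors above, the privacy gained pays for the accuracy lost, to leading order.

Our guarantees are local, and we have not optimized the constant $C$. A Haar rotation takes $O(d^2)$ time to apply. It can be used independently on blocks of equal size, each large enough for Algorithm 1, because the bound of Theorem 2 is superadditive in $\Delta^2$. Extending the results to fast structured rotations remains open.

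## A. Proofs

### A.1. Standard Facts

**(F1)** Pinsker's inequality states $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Hence shifting $\mathcal N(0,\sigma^2I)$ by $z$ costs at most $\|z\|/(2\sigma)$ in total variation. Also, $\mathbb E(\chi-\sqrt j)^2\le2$ for $\chi\sim\chi_j$.

**(F2)** If $u$ is uniform on the unit sphere of an $n$-dimensional subspace, then $\mathbb Ee^{\langle u,z\rangle}\le e^{\|z\|^2/(2n)}$. If $h$ is $1$-Lipschitz, then $\mathbb Ee^{\lambda h(G)}\le e^{\lambda\mathbb Eh(G)+\lambda^2/2}$ for all real $\lambda$.

**(F3)** By Shannon's rate–distortion theorem, every $b$-bit quantizer of a standard Gaussian has $D\ge2^{-2b/d}$. If $d\to\infty$ and $b/d\to\rho$, some quantizers have $D\to2^{-2\rho}$.

**(F4)** If $\beta$ is a Brownian motion and $h$ is adapted, the law of $\beta+\int h$ has relative entropy at most $\frac12\mathbb E\int\|h\|^2$ with respect to Wiener measure (Lehec, 2013, Proposition 1).

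**(F5)** For $\Sigma_\lambda=\mathrm{Cov}(Z\mid Y,\sqrt\lambda Z+N)$, we have $\frac{d}{d\lambda}\mathbb E\operatorname{tr}\Sigma_\lambda=-\mathbb E\operatorname{tr}\Sigma_\lambda^2$. This is (2.25) of El Alaoui and Montanari (2022), applied given $Y$. For convex $K$, the Brascamp–Lieb variance inequality gives $\Sigma_\lambda\preceq I/(1+\lambda)$.

### A.2. The Drift of a Compressor

Let $B$ be a standard Brownian motion in $\mathbb R^d$, let $Y\sim K(B_1)$, and let $\mathcal F_u=\sigma(Y,(B_{u'})_{u'\le u})$. For $u<1$, define

$$v_u=\mathbb E\Big[\frac{B_1-B_u}{1-u}\,\Big|\,\mathcal F_u\Big],\qquad H(u)=\mathbb E\|v_u\|^2.$$

By the Markov property, $v_u$ is a function of $(u,B_u,Y)$. We have $v_0=m(Y)$ and $H(0)=J$. With $t$ independent of $(B,Y)$, the tuple $(t,B_t,Y,v_t)$ has the law of $(t,\theta,Y,v)$ in (1).

**Lemma 1.**

*(a) The process $v_u$ is a martingale, and $\beta_u=B_u-\int_0^uv_{u'}\,du'$ is an $\mathcal F$-Brownian motion. In particular, $\mathbb E\|v_u-v_{u'}\|^2=H(u)-H(u')$ for $u'\le u$.*

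*(b) For $0<c<1/2$,*

$$\mathbb E\exp\big(c(1-u)\|v_u\|^2\big)\le\exp\frac{c(\kappa^2d+1)}{1-2c}.$$

*Consequently $H(u)\le5k$ for $u\le1/2$.*

*(c) If $K$ is convex, then $H(u)\le J/(1-u)$.*

*Proof.* (a) Given $(B_1,Y)$, the path is a Brownian bridge. Its drift $(B_1-B_u)/(1-u)$ is a martingale in the enlarged filtration. Projecting onto $\mathcal F$ shows that $v$ and $\beta$ are martingales. The process $\beta$ is continuous with quadratic variation $uI$, so Lévy's characterization applies.

(b) Condition on $B_u$ and on any public coins of $K$. Write $B_1-B_u=\sqrt{1-u}\,G$, so that $\sqrt{1-u}\,v_u=\mathbb E[G\mid Y]$.

For finite $b$, choose a unit vector $z_y$ in the direction of $\mathbb E[G\mid Y=y]$, and set $h(g)=\max_y\langle g,z_y\rangle$. This function is $1$-Lipschitz, and

$$\|\mathbb E[G\mid Y]\|\le\mathbb E[h(G)\mid Y].$$

The maximizing index $y^*$ takes at most $2^b$ values. By (F3),

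$$0\le\bar h:=\mathbb Eh(G)\le\big(\mathbb E\|\mathbb E[G\mid y^*]\|^2\big)^{1/2}\le\kappa\sqrt d.$$

For $b=\infty$, the function $h(g)=\|g\|$ has the same properties.

Let $N_1$ be an independent scalar Gaussian. By Jensen's inequality and (F2), the conditional exponential moment is at most

$$\mathbb Ee^{ch(G)^2}=\mathbb Ee^{\sqrt{2c}N_1h(G)}\le\mathbb Ee^{\sqrt{2c}N_1\bar h+cN_1^2}=\frac{e^{c\bar h^2/(1-2c)}}{\sqrt{1-2c}}\le e^{c(\bar h^2+1)/(1-2c)}.$$

Letting $c\downarrow0$ gives $(1-u)H(u)\le\kappa^2d+1$. Since $\kappa^2d\le\min(d,2b\ln2)$, we have $\kappa^2d+1\le2.5k$.

(c) Put $e(\lambda)=\mathbb E\operatorname{tr}\Sigma_\lambda$. By (F5), $e'\ge-e/(1+\lambda)$, so $(1+\lambda)e(\lambda)\ge e(0)=d-J$. Observing $B_u$ amounts to observing $B_1$ at signal-to-noise ratio $\lambda=u/(1-u)$. The variance decomposition of $B_1-B_u$ therefore gives

$$(1-u)H(u)=d-(1+\lambda)e(\lambda)\le J.\qquad\square$$

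### A.3. Proof of Theorem 1

Put $s=r^2/d$. Then $s\le t/2$ and $\varepsilon=C(s\sqrt{k/\tau}+\sqrt s)$.

**Step 1: a simpler padding.** For any $x\in\mathbb R^n$, let $P'_x$ be the law of the view when $\tilde x$ is replaced by $(x,\sqrt{t-s}\,\chi+X_0)$, where $X_0\sim\mathcal N(0,s)$ is private.

If $\|x\|=r$, then

$$\|\tilde x-(x,\sqrt{t-s}\,\chi)\|\le\sqrt s\,|\chi-\sqrt d|.$$

Indeed, for $\chi\le\sqrt d$ the last coordinates agree, and the first blocks differ by $(1-a)r=\sqrt s(\sqrt d-\chi)$. For $\chi>\sqrt d$ the first blocks agree, and

$$0\le\sqrt{t\chi^2-sd}-\sqrt{t-s}\,\chi\le\frac{s(\chi^2-d)}{2\sqrt{t-s}\,\chi}\le\sqrt s(\chi-\sqrt d).$$

The noise variance is at least $1/2$, so (F1) gives $\mathrm{TV}(P_x,P'_x)\le C\sqrt s$.

**Step 2: the posterior under a Gaussian prior.** Draw $X\sim\mathcal N(0,sI_n)$ and then a view from $P'_X$. Put

$$W=\sqrt{t-s}\,\chi U_2,\qquad \xi=U(X,X_0),\qquad \omega=(t,\chi,U_2,Y).$$

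The view is $(\omega,U_1)$, and $X=U_1^\top\xi$. The Gaussian vectors $\xi$ and $UG$ are independent of each other and of $(t,\chi,U)$. We can therefore identify

$$(W,\ W+\xi,\ Z)=(B_{t-s},\ B_t,\ B_1).$$

Given $(\omega,\xi)$, the matrix $U_1$ is a uniform isometry from $\mathbb R^n$ onto $U_2^\perp$. The vector $v_{t-s}$ is a function of $\omega$.

Since $H$ is nonnegative and nondecreasing, averaging over $t$ telescopes:

$$\delta:=\mathbb E\|v_t-v_{t-s}\|^2=\frac1\tau\int_\tau^{2\tau}\big(H(u)-H(u-s)\big)\,du\le\frac{sH(2\tau)}\tau\le\frac{5sk}\tau. \tag{3}$$

By Lemma 1(a),

$$\xi-sv_{t-s}=\beta_t-\beta_{t-s}+\int_{t-s}^t(v_u-v_{t-s})\,du.$$

Apply (F4) conditionally on $\omega$. This gives

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid\omega)\,\big\|\,\mathcal N(sv_{t-s},sI_d)\big)\le s\delta/2.$$

Write the projection of $v_{t-s}$ onto $U_2^\perp$ as $\sqrt{np}\,\hat v$. Here $p\ge0$ and the unit vector $\hat v\in U_2^\perp$ are functions of $\omega$, and $\mathbb Ep\le5k/n\le C$. At a cost of $Cs\sqrt{k/\tau}$ in total variation, we may replace the joint law of $(\omega,U_1,X)$ by the one in which

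$$X=s\sqrt{np}\,U_1^\top\hat v+\sqrt s\,N, \tag{4}$$

with $N$ independent of $(\omega,U_1)$.

**Step 3: reversing the channel.** Adjoin an independent $\chi'\sim\chi_n$, and put $V=\chi'U_1^\top\hat v$. Replace (4) by

$$X=s\sqrt p\,V+\sqrt s\,N.$$

This costs $\frac s2\mathbb E[p(\chi'-\sqrt n)^2]\le Cs$ in relative entropy, hence $C\sqrt s$ in total variation.

Given $\omega$, the vector $V$ is standard Gaussian. Given $(\omega,V,X)$, the matrix $U_1$ is uniform among the isometries onto $U_2^\perp$ that send $V/\|V\|$ to $\hat v$.

Keep this conditional law of $U_1$, and keep $\chi'=\|V\|$. Replace the law of $(X,V)$ given $\omega$ by that of $X\sim\mathcal N(0,sI_n)$ and $V=\sqrt p\,X+N$. The covariance matrices per coordinate, before and after, are

$$\begin{pmatrix}s+s^2p&s\sqrt p\\ s\sqrt p&1\end{pmatrix},\qquad\begin{pmatrix}s&s\sqrt p\\ s\sqrt p&1+sp\end{pmatrix}.$$

Both have determinant $s$, and the inverse of the first times the second has trace $2+s^2p^2$. The conditional relative entropy is thus $ns^2p^2/2$. This replacement costs at most $s\sqrt n\,\mathbb Ep/2\le Cs\sqrt k$ in total variation.

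**Step 4: removing the prior.** For $x\in\mathbb R^n$, define a law $Q_x$ of $(\omega,U_1,\chi')$ as follows. Draw $\omega$ from its law in Step 2, set $V=\sqrt p\,x+N$ and $\chi'=\|V\|$, and draw $U_1$ as in Step 3. Let

$$\Psi(x)=\mathrm{TV}(P'_x\otimes\chi_n,\ Q_x).$$

The initial and final joint laws in Steps 2 and 3 have the same marginal for $X$. Those steps therefore show that $\mathbb E\Psi(X)\le\varepsilon$.

For $O\in O(n)$, the map $U_1\mapsto U_1O^{-1}$ carries both laws at $x$ to the corresponding laws at $Ox$. Hence $\Psi$ depends only on $\|x\|$. By (F1) and $\mathbb Ep\le C$, it is also $C$-Lipschitz. Finally, $\mathbb E\big|\|X\|-r\big|\le3\sqrt s$. Combining these facts with Step 1 and enlarging $C$ gives

$$\mathrm{TV}(P_x\otimes\chi_n,\ Q_x)\le\varepsilon\qquad\text{whenever }\|x\|=r. \tag{5}$$

**Step 5: identifying the precision.** The Brownian construction couples $\omega$ with $q=\|v_t\|^2/n$. In this coupling,

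$$\sqrt n\,|\sqrt q-\sqrt p|\le\|v_t-v_{t-s}\|+|\langle v_{t-s},U_2\rangle|.$$

The last term has second moment at most $2$ by conditional Jensen. Consequently

$$r\,\mathbb E|\sqrt q-\sqrt p|\le C\sqrt s\,(\sqrt\delta+1)\le\varepsilon.$$

On both sides of (5), adjoin $q$ drawn from its conditional law given $\omega$. In the definition of $Q_x$, now replace $V$ by $\sqrt q\,x+N$. By (F1), this only enlarges $C$.

The kernel $\mathsf{Dec}$ draws $\chi'$ and $q$ as above, and returns $(q,\chi'U_1^\top\hat v)$. The kernel $\mathsf{Sim}$ takes $(q,V)$, draws $\omega$ given $q$, draws $U_1$ as in Step 3, and returns $(\omega,U_1)$. Under the modified $Q_x$, the pair $(q,\chi'U_1^\top\hat v)=(q,V)$ has law $\mathcal G_x$, and $(\omega,U_1)$ has law $\mathsf{Sim}\,\mathcal G_x$. Both assertions follow. □

*Proof of the convex case in Remark 2.* Repeat the argument with $t=s$ and $\tilde x=(x,0)$. Step 1 only adds $X_0$. In Step 2, $W=0$ and $(\chi,U_2)$ is independent of $(B,Y)$. Lemma 1(c) replaces (3) by $\delta=H(s)-J\le2sJ\le10sk$. In Step 5, use $\|v_0\|^2/n$ in place of $q$. □

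### A.4. Proof of Theorem 2

**Lemma 2.** *Let $p_u$, $0\le u\le1$, be positive probability densities that are pointwise continuously differentiable in $u$, and put $S_u=\partial_u\log p_u$. Suppose that*

$$\int p_ue^{-\lambda S_u}\le e^{\lambda^2\mu^2/2}\qquad\text{for all }u\text{ and }0<\lambda\le\alpha.$$

*Then $R_\alpha(p_0\|p_1)\le\alpha\mu^2/2$.*

*Proof.* Put $\lambda_u=\alpha-1+u$ and $f(u)=\alpha(\alpha-1)/\lambda_u^2$. The function $f$ is a probability density on $[0,1]$, and $\int f\lambda_u^2\,du=\alpha(\alpha-1)$. Integrating the derivative of $(\log p_u)/\lambda_u$ gives

$$\alpha\log p_0-(\alpha-1)\log p_1=\int_0^1f(u)\,(\log p_u-\lambda_uS_u)\,du.$$

Jensen's inequality then gives, pointwise,

$$p_0^\alpha p_1^{1-\alpha}\le e^{\alpha(\alpha-1)\mu^2/2}\int_0^1f(u)\,p_u\,e^{-\lambda_uS_u-\lambda_u^2\mu^2/2}\,du.$$

Integrate over the sample space and use the hypothesis. □

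Let $\pi$ be the law of $Y$, and let $\nu_y$ be the law of $Z$ given $Y=y$, for $Z\sim\mathcal N(0,I_d)$. Write $\varphi_c$ for the density of $\mathcal N(0,cI_d)$. Given $(t,\theta)$, the output has $\pi$-density

$$\ell(t,\theta,y)=\int\frac{\varphi_{1-t}(z-\theta)}{\varphi_1(z)}\,\nu_y(dz).$$

Since $t>0$, the integrand and its $\theta$-derivatives are bounded in $z$, locally uniformly in $\theta$. Thus $\ell$ is positive and smooth in $\theta$. Bayes' formula gives $\nabla_\theta\log\ell=v$.

Put $x_u=x+u(x'-x)$. The padded vector $\tilde x_u$ has constant norm, so its velocity $\partial_u\tilde x_u$ is orthogonal to it. Using $a\le1$ and $a^2\|x_u\|^2\le r^2\chi^2/d$, we obtain

$$\|\partial_u\tilde x_u\|^2=a^2\|x-x'\|^2+\frac{a^4\langle x_u,x'-x\rangle^2}{t\chi^2-a^2\|x_u\|^2}\le\frac{a^2\|x-x'\|^2\,t\chi^2}{t\chi^2-a^2\|x_u\|^2}\le\Delta^2.$$

Relative to the product of $\pi$ and the law of the public randomness, the view has density $p_u=\ell(t,U\tilde x_u,Y)$. Its score is $S_u=\langle U\partial_u\tilde x_u,v\rangle$.

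Under $P_{x_u}$, the output depends on $U$ only through $\theta=U\tilde x_u$. Given $(t,\chi,\theta,Y)$, the vector $U\partial_u\tilde x_u$ is therefore uniform on a sphere of radius at most $\Delta$ in the $n$-dimensional space $\theta^\perp$. For $0<\lambda\le\alpha$, (F2) and Jensen's inequality give

$$\mathbb Ee^{-\lambda S_u}\le\mathbb Ee^{\lambda^2\Delta^2q/2}\le\big(\mathbb Ee^{\alpha^2\Delta^2q/2}\big)^{\lambda^2/\alpha^2}.$$

The law of $q$ does not depend on $u$. If the last expectation is finite, apply Lemma 2 with $\mu^2=2\alpha^{-2}\log\mathbb Ee^{\alpha^2\Delta^2q/2}$. Otherwise there is nothing to prove. □

### A.5. Proof of Theorem 3

Given $t$, apply Lemma 1(b) with $u=t$ and $c=\gamma/(n(1-t))$. For $0<2\gamma<(1-2\tau)n$, this yields

$$\log\mathbb Ee^{\gamma q}\le\frac{\gamma(\kappa^2d+1)}{(1-2\tau)n-2\gamma}. \tag{6}$$

Taking $\gamma=\alpha^2\Delta^2/2$ in Theorem 2 proves the bound.

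For sharpness, take the quantizers in (F3), and put $q_*=1-2^{-2\rho}$. Since $H(t)\ge J$, we have $\liminf\mathbb Eq\ge q_*$. By (6), $\limsup\mathbb Ee^q\le e^{q_*}$. The nonnegative variable $e^{q-q_*}-1-(q-q_*)$ therefore has mean tending to zero, so $q\to q_*$ in probability.

Apply $\mathsf{Dec}$ and project its vector output onto the direction of $x-x'$. By Theorem 1, the resulting laws under the two inputs converge weakly to $\mathcal N(\pm\sqrt{q_*}\|x-x'\|/2,1)$. Rényi divergence obeys data processing and is weakly lower semicontinuous (van Erven and Harremoës, 2014). Hence

$$\liminf R_\alpha(P_x\|P_{x'})\ge\alpha q_*\|x-x'\|^2/2,$$

which matches the upper bound. □

### A.6. Proof of Corollary 1

Lemma 1 gives $J\le H(t)\le J/(1-2\tau)$ and $\mathbb E\|v_t-v_0\|^2\le4\tau J$. This proves (2).

Put $Q=q/(1-D)$. By (2), $\mathbb EQ\to1$, and in case 2 also $Q\to1$ in probability. Apply (6) with $\gamma=hd/J$. Since $k=O(J)$ and $J\to\infty$, it shows that $\mathbb Ee^{hQ}=O(1)$ for every fixed $h>0$.

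Now take $x\ne x'$ and $h=\alpha^2\Delta^2(1-D)/2$, so that $h\le4\alpha^2r^2(1-D)$. Theorem 2 reads

$$R_\alpha(P_x\|P_{x'})\le\frac{\alpha\Delta^2(1-D)}2\cdot\frac{\log\mathbb Ee^{hQ}}h.$$

In case 1, the last factor is at most $\mathbb EQ+O(h)=1+o(1)$. In case 2, choose a constant $h_0\ge h$. By Jensen's inequality the factor is at most $h_0^{-1}\log\mathbb Ee^{h_0Q}$, which tends to $1$ by uniform integrability. Finally, $\Delta^2=(1+o(1))\|x-x'\|^2$. □

### A.7. Proofs of Theorem 4 and Corollary 2

Write $m=m(Y)$ and $\zeta=\chi^2/(ad)$. Given $(t,\chi)$, the law of $U^\top m$ is invariant under every orthogonal map fixing $\tilde x$. Hence

$$\mathbb E[U^\top m\mid t,\chi]=\frac{\mathbb E[\langle\theta,m\rangle\mid t,\chi]}{t\chi^2}\,\tilde x.$$

The first $n$ coordinates of $\tilde x$ equal $ax$. Also $\mathbb E[\theta\mid t,Z,Y]=tZ$, so $\mathbb E[\langle\theta,m\rangle\mid t]=tJ$. It follows that

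$$\mathbb E[\zeta U_1^\top m]=xJ/d=(1-D)x,$$

which proves unbiasedness.

For the variance, put $y=(\mathbb E\|m\|^4)^{1/2}$. Conditional Jensen, Cauchy–Schwarz and $\mathrm{Var}\|Z\|^2=2d$ give

$$y^2\le\mathbb E\big[\|m\|^2\|Z\|^2\big]\le dJ+y\sqrt{2d}.$$

Thus $y\le\sqrt{dJ}+\sqrt{2d}$. Since $\zeta^2=\max(\chi^2/d,\chi^4/d^2)$, chi-square moments give $\mathbb E(\zeta^2-1)^2\le C/d$. For $J\ge1$, we conclude that

$$\mathbb E\big[\zeta^2\|m\|^2\big]\le J+Cy/\sqrt d\le J+C\sqrt J.$$

Dividing by $(1-D)^2$ bounds $\mathbb E\|\hat x\|^2$ by $\mathcal V$, which proves Theorem 4.

Given the gradients, the workers' decoding errors are independent and centered. The server's update direction therefore has mean $\nabla F(w_j)$ and second moment at most $A$. Smoothness gives

$$\mathbb EF(w_{j+1})\le\mathbb EF(w_j)-\eta\,\mathbb E\|\nabla F(w_j)\|^2+L\eta^2A/2.$$

Summing over $j<T$ and substituting $\eta$ proves Corollary 2. □
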